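# A Short Proof of the Complexity Formulas for Factor Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didisheim, Ke, Kelly, and Malamud (2023) compute the out-of-sample mean, second moment, Sharpe ratio, and pricing error of a ridge stochastic discount factor when the number of factors is proportional to the sample size. We give a short, self-contained proof of all four formulas, mis-specified case included. A single leave-one-out identity gives the mean, and differentiating in the penalty gives the risk. No theorem of random matrix theory is assumed.

## 1 Introduction

This paper gives an elementary derivation of the out-of-sample performance of a stochastic discount factor (SDF) built from many factors. Given $T$ observations of factor returns $F_t\in\mathbb R^p$ and a penalty $z>0$, the ridge SDF is

$$\hat M_{T+1}=1-\hat\lambda'F_{T+1},\qquad \hat\lambda=\arg\min_\lambda\Big\{\frac1T\sum_{t=1}^T(1-\lambda'F_t)^2+z|\lambda|^2\Big\}.\tag{1}$$

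This is a penalized form of the regression of Britten-Jones (1999).

The main result of Didisheim et al. (2023) (DKKM), their Theorem 7, describes (1) when $p/T$ converges. On average, the estimator earns what the population ridge portfolio earns at a larger penalty $Z$. Its mean squared SDF is that portfolio's, multiplied by $dZ/dz$. The original proof occupies Appendices C to L of DKKM and has nearly 190 numbered displays.

### 1.1 One Identity, Used Three Times

Let $e$ be the in-sample residual of an observation, and let $u$ be its residual when it is left out of the fit. A classical identity says that $e=\theta u$, where $1-\theta$ is the leverage of the observation. With many factors, $\theta$ is nearly constant. In outline, we use this as follows.

1. The expected normal equations read $zE[\hat\lambda]=E[Fe]\approx\theta\,(E[F]-E[FF']E[\hat\lambda])$. These are the population normal equations at penalty $Z=z/\theta$.
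2. The same calculation, with each factor in turn as the regression target, gives the average leverage and so determines $Z$.
3. Squaring the identity turns out-of-sample risk into in-sample risk. In-sample risk is exactly a derivative of the first moment: $E[e^2]=-z^2\frac{d}{dz}(E[e]/z)$.

The Hansen and Jagannathan (1997) distance needs one further step, which removes the penalty.

We never split the risk into bias and variance, expand around two omitted observations, or evaluate a product of resolvents with a population matrix between them. Nor do we invoke the Marčenko–Pastur theorem, a local law, or a bound on the smallest eigenvalue. Beyond elementary analysis and probability, we quote only the Efron–Stein inequality.

### 1.2 Scope

We prove all four parts of DKKM's Theorem 7, for every penalty $z>0$, every complexity, and every degree of mis-specification. We start from their model of individual asset returns. Their proofs use independence and moment conditions that are absent from their numbered assumptions. We state a weaker version of these as Assumption 2, and Section 4.1 shows that the theorem fails if they are simply omitted. We need only four moments of the signals, and we do not need their condition (15) on risk premia.

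### 1.3 Literature

The formulas are DKKM's, and the ingredients of our proof are known. The leave-one-out identity underlies cross-validation (Allen, 1974; Craven and Wahba, 1978). Concentration of quadratic forms is the hypothesis of Bai and Zhou (2008). Yaskov (2016) combines it with exchangeability in a short proof of the Marčenko–Pastur law, and our first two steps adapt that method to the normal equations. Mourtada and Rosasco (2022) use exchangeability to obtain elementary upper bounds on ridge risk. El Karoui (2010) adds and then removes a penalty in the Markowitz problem. Our removal step uses the small-ball idea familiar from Koltchinskii and Mendelson (2015).

The factor $dZ/dz$ is well known in regression. Jacot et al. (2020) obtain it for Gaussian data by estimating the variance along each principal component. They then deduce that test and training errors are proportional, whereas we start from that proportionality. Hastie et al. (2022) and Wei et al. (2022) differentiate first-order approximations, as we do, but take them from the local law of Knowles and Yin (2017). Patil and Du (2023) allow arbitrary responses when the features are linear images of independent coordinates. Misiakiewicz and Saeed (2024) give non-asymptotic results under stronger concentration hypotheses.

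The closest mechanism to our third step is Lemma 3.1 of Stark and Dörnemann (2026). For centered data generated by independent coordinates, they replace the population covariance between two resolvents by the sample covariance, which reduces the product to a derivative. We make the corresponding replacement in the scalar loss, where it amounts to squaring $e=\theta u$. This matters for (1), whose target is not a linear signal plus independent noise.

Several of these papers give rates or almost sure limits, which we do not. DKKM's theorem concerns expectations, and working only with expectations is a main source of our simplification. All numbering and comparisons refer to the 2023 text. A revised version circulates as Didisheim et al. (2024), and Chernov et al. (2025) study a related efficiency test. We have not compared our proof with the proofs in those two papers.

Section 2 describes the environment. Section 3 states results for general factors, Section 4 states the main theorem, and Section 5 concludes. The appendices contain the proofs.

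## 2 Environment

All objects depend on a suppressed index $n\to\infty$. Boundedness and uniform integrability are uniform in $n$. We write $|v|$ for the Euclidean norm, $\|A\|$ and $\|A\|_{HS}$ for the operator and Hilbert–Schmidt norms, and $\|W\|_2=(E|W|^2)^{1/2}$. A prime always denotes a transpose.

### 2.1 Assets and Signals

**Assumption 1 (Factor Structure)** *Returns on $N$ assets and the $N\times P$ matrix of signals satisfy*

$$R_{t+1}=S_t\tilde F_{t+1}+\varepsilon_{t+1},\qquad S_t=\Sigma^{1/2}X_t\Psi^{1/2}.$$

*The matrices $\Sigma$ and $\Psi$ are deterministic and positive definite, $\|\Psi\|$ and $\operatorname{tr}\Sigma$ are bounded, and $\operatorname{tr}(\Sigma^2)\to0$. The entries of $X_t$ are independent, with mean zero, variance one, and fourth moments at most a constant $\kappa\ge3$.*

**Assumption 2 (Sampling and Tails)** *The triples $(X_t,\tilde F_{t+1},\varepsilon_{t+1})$ are i.i.d. over $t$, and $X_t$ is independent of $(\tilde F_{t+1},\varepsilon_{t+1})$. The variables $|\tilde F_t|^2$ are uniformly integrable, and $E|\varepsilon_t'\Sigma\varepsilon_t-\sigma_*|\to0$ for a constant $\sigma_*>0$.*

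Assumption 1 follows from DKKM's Assumptions 1 and 2. Assumption 2 follows from the conditions under which their appendices work:

- Independence over time is used in their Appendices F and H to K. Independence of signals and shocks is used in their Lemmas 7 and 11.
- Their Lemma 5 makes $|\tilde F_t|^2$ bounded in $L^2$.
- Their Lemmas 10 and 11 use shocks with independent coordinates and bounded fourth moments. Then $\operatorname{Var}(\varepsilon_t'\Sigma\varepsilon_t)=O(\operatorname{tr}(\Sigma^2))\to0$. The limiting mean is their $\sigma_*$, which their Appendix I normalizes to one.

### 2.2 Characteristic-managed Portfolios

The factors are the managed portfolios $F_{t+1}=S_t'R_{t+1}\in\mathbb R^P$. We need only two properties of their distribution.

**Definition 1 (Regular Factors)** *A sequence of random vectors $F\in\mathbb R^p$, with $p\to\infty$, is regular if*

- *(R1) the variables $(v'F)^2$, $|v|\le1$, are uniformly integrable;*
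- *(R2) $\sup_{\|A\|\le1}E\big|F'AF-E[F'AF]\big|=o(p)$.*

Here $v$ and $A$ are deterministic. By (R1), $|E[F]|$ and $\|E[FF']\|$ are bounded.

**Proposition 1 (Managed Portfolios Are Regular)** *Let Assumptions 1 and 2 hold, and let $L$ be a deterministic $p\times P$ matrix of bounded norm, with $p\to\infty$. Then $LF_t$ is regular, and this remains true if $\sigma_*=0$. When $\sigma_*>0$, the matrix $E[F_tF_t']$ is invertible for large $n$, and $L\,E[F_tF_t']^{-1/2}F_t$ is also regular.*

Any growing subset of the factors is therefore regular, so mis-specification needs no separate analysis.

## 3 Properties of the Ridge SDF

In this section $F_1,F_2,\dots$ are i.i.d. copies of any regular vector $F\in\mathbb R^p$. Put $\mu=E[F]$ and $\Omega=E[FF']$. We assume that $p/T\to c\in[0,\infty)$ and, as DKKM do, that the eigenvalue distribution of $\Omega$ converges weakly to a limit $H$.

### 3.1 The Infeasible Portfolio and Implicit Shrinkage

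The infeasible ridge portfolio is $\lambda(z)=(zI+\Omega)^{-1}\mu$. Its mean return, second moment, and mean squared SDF are

$$\mathcal E(z)=\mu'\lambda(z),\qquad \mathcal V(z)=\lambda(z)'\Omega\lambda(z),\qquad \mathcal R(z)=1-2\mathcal E(z)+\mathcal V(z).$$

Since $d\mathcal E/dz=-|\lambda(z)|^2$ and $\mathcal V(z)=\mathcal E(z)-z|\lambda(z)|^2$, we have

$$-\frac{d}{dz}\,\frac{1-\mathcal E(z)}{z}=\frac{\mathcal R(z)}{z^2}.\tag{2}$$

Define the implicit shrinkage $Z=Z(z)$ by

$$\frac zZ+c\int\frac{x}{x+Z}\,dH(x)=1.\tag{3}$$

The left side decreases from $\infty$ to $0$ on $Z>0$ and has a negative derivative. So the positive solution is unique and smooth in $z$. Differentiating (3) gives DKKM's complexity risk:

$$G:=\frac{dZ}{dz}-1=-1+\frac{Z}{z+c\,\phi(Z)Z^2},\qquad \phi(Z)=\int\frac{x}{(x+Z)^2}\,dH(x).\tag{4}$$

The last expression for $G$ is their function $\mathcal M(z;Z)$. The next proposition describes these functions and is not used in the main proof.

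**Proposition 2** *Suppose $c>0$ and $H\ne\delta_0$. Then $Z$ increases in $z$ and $c$, $G$ decreases in $z$, and*

$$z<Z<z+c\int x\,dH,\qquad 0<G\le\frac{c}{z^2}\int x^2\,dH.$$

*As $z\downarrow0$, $Z$ tends to zero if $cH((0,\infty))\le1$. Otherwise it tends to the positive root of $c\int x/(x+Z)\,dH=1$.*

### 3.2 Expected Return and Risk

Let $B=T^{-1}\sum_{t\le T}F_tF_t'$ and $\hat R_{T+1}=\hat\lambda'F_{T+1}$.

**Theorem 3** *For every $z>0$,*

- *(a) $1-T^{-1}\operatorname{tr}\big((zI+B)^{-1}B\big)\to z/Z$ in $L^2$;*
- *(b) $E[\hat R_{T+1}]=\mathcal E(Z)+o(1)$;*
- *(c) $E[\hat M_{T+1}^2]=(1+G)\,\mathcal R(Z)+o(1)$.*

DKKM define their shrinkage $Z^*$ through $m(-z;c)=\lim p^{-1}\operatorname{tr}((zI+B)^{-1})$. Their equations (34) and (35) say that $z/Z^*=1-c(1-z\,m(-z;c))$. This is the limit in (a), so $Z^*=Z$.

### 3.3 Pricing Errors

The Hansen–Jagannathan distance compares an SDF with the best unpenalized fit in the test sample. We therefore need that fit at exactly $z=0$, which requires an interchange of the limits in $z$ and $n$.

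**Proposition 4** *Suppose $\Omega=I$ and $c\le1$. Then*

$$E\Big[\min_\lambda\frac1T\sum_{t=1}^T(1-\lambda'F_t)^2\Big]=(1-c)(1-|\mu|^2)+o(1).$$

## 4 Mis-specified SDF Models

We return to the $P$ managed portfolios. The econometrician fits (1) using only the first $P_1\le P$ of them, denoted $F_t(q)$, where $q=P_1/P$. Write $\mathcal E(\cdot\,;q)$, $\mathcal V(\cdot\,;q)$ and $\mathcal R(\cdot\,;q)$ for the functions of Section 3.1 computed from $F_t(q)$.

The fitted SDF $\hat M_t=1-\hat\lambda'F_t(q)$ is asked to price all $P$ factors over the next $T_{OOS}$ periods. Let $E_{OOS}$ be the average over these periods, and let $+$ denote the Moore–Penrose inverse. The pricing error is

$$\mathcal D^{HJ}_{OOS}=E_{OOS}[\hat MF]'\,E_{OOS}[FF']^+\,E_{OOS}[\hat MF].$$

**Theorem 5 (DKKM's Theorem 7)** *Let Assumptions 1 and 2 hold. Suppose that $P_1,T\to\infty$, that $P_1/T\to cq\in[0,\infty)$, and that the eigenvalue distribution of $E[F_t(q)F_t(q)']$ converges to $H_q$. Fix $z>0$, and define $Z$ and $G$ by (3) and (4) with $(cq,H_q)$ in place of $(c,H)$. Abbreviate $\mathcal E=\mathcal E(Z;q)$, $\mathcal V=\mathcal V(Z;q)$ and $\mathcal R=\mathcal R(Z;q)$. Then:*

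*i. $E[\hat R_{T+1}]=\mathcal E+o(1)$.*

*ii. $E[\hat R_{T+1}^2]=\mathcal V+G\,\mathcal R+o(1)$.*

*iii. $\operatorname{Var}[\hat R_{T+1}]=(1+G)(\mathcal V-\mathcal E^2)+G(1-\mathcal E)^2+o(1)$. Hence, when $\mathcal E$ stays away from zero, the feasible and infeasible Sharpe ratios $\widehat{SR}=E[\hat R_{T+1}]/\operatorname{Var}[\hat R_{T+1}]^{1/2}$ and $SR=\mathcal E/(\mathcal V-\mathcal E^2)^{1/2}$ satisfy*

$$\frac1{\widehat{SR}^{\,2}}=\frac{1+G}{SR^2}+G\Big(\frac{1-\mathcal E}{\mathcal E}\Big)^2+o(1).$$

*iv. If also $T_{OOS}\to\infty$ and $P/T_{OOS}\to c_{OOS}\in[0,\infty]$, then*

$$E[\mathcal D^{HJ}_{OOS}]=(1+G)\,\mathcal R-(1-\mathcal E(0;1))\max(1-c_{OOS},0)+o(1).$$

When the population quantities on the right converge, these are the limits that DKKM display. The case $q=1$ gives the limit formulas in their Theorems 3 to 5 and Proposition 6. Their Theorem 8, on the virtue of complexity, is the chain rule in $q$ applied to parts iii and iv.

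### 4.1 Remarks on the Original Statement

*Some tail condition is necessary.* Take $q=1$, $\Sigma=I/N$, $\Psi=I$, Gaussian $X_t$, and $\tilde F_t$ equal to a fixed unit vector, which is then $\mu$. Independently over time, let $\varepsilon_t$ be $T$ times a standard Gaussian vector with probability $T^{-2}$, and zero otherwise. The shocks have mean zero and covariance $I$, so DKKM's numbered assumptions hold.

With probability at least $1-1/T$, the training sample is that of the economy without shocks. In that economy $\|\Omega-\mu\mu'\|\to0$ by (7) below, so $Z=z$. Proposition 1, Theorem 3 and the bound $|\hat\lambda|\le z^{-1/2}$ then give $E[\hat R_{T+1}]\to1/(1+z)$. In the actual economy $\|\Omega-I-\mu\mu'\|\to0$, so part i would give the smaller value $1/(2+Z)$.

*Two side assertions need qualification.* DKKM's bounds $Z<z+c$ and $G\le cz^{-2}$ presuppose a scale normalization. By Proposition 2, $\int x^2dH\le1$ suffices. Their Theorem 4 also asserts that $G$ increases in $c$, which is false. For $H=\delta_1$ and $c>1$, Appendix E shows that $0<G<1/(c-1)$. Neither point affects the four formulas.

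## 5 Conclusion

Implicit shrinkage and complexity risk have a common source: in-sample residuals are out-of-sample residuals scaled by the nearly constant factor $z/Z$. In the normal equations, this scaling replaces $z$ by $Z$. Complexity risk is the chain-rule factor $dZ/dz$ that results. The asset pricing model enters only through Proposition 1.

## A Proof of Proposition 1

Let $x$ have independent centered coordinates with variance $s^2$ and fourth moments at most $\kappa s^4$. Then

$$E[(a'x)^4]\le\kappa s^4|a|^4,\qquad \operatorname{Var}(x'Ax)\le\kappa s^4\|A\|_{HS}^2.\tag{5}$$

The first bound follows by expansion. The second holds because the variables $x_i^2$ and $x_ix_j$ ($i<j$) are pairwise uncorrelated.

Drop the time indices, and put $b=\Psi^{1/2}\tilde F$ and $w_0=\Sigma^{1/2}\varepsilon$. Let $w$ be $w_0$ rescaled to length $\sqrt{\sigma_*}$, in a fixed direction if $w_0=0$. Then $|w_0-w|^2\le\big||w_0|^2-\sigma_*\big|$, so $\|w_0-w\|_2\to0$. We have $F=\Psi^{1/2}Y$, where

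$$Y=(\operatorname{tr}\Sigma)\,b+X'w+\Delta,\qquad \Delta=\big(X'\Sigma X-(\operatorname{tr}\Sigma)I\big)b+X'(w_0-w).\tag{6}$$

Fix a unit vector $v$. Given $b$, the variable $v'X'\Sigma Xb$ is a quadratic form in the entries of $X$, with coefficients $\Sigma_{ij}v_kb_l$ and mean $(\operatorname{tr}\Sigma)v'b$. So (5) gives

$$\|v'\Delta\|_2\le\eta:=\big(\kappa\operatorname{tr}(\Sigma^2)\big)^{1/2}\|b\|_2+\|w_0-w\|_2\to0.\tag{7}$$

We show that $LY$ is regular for every $L$ of bounded norm.

*(R1).* By (6), $v'LY$ is a sum of three terms. The first is at most a constant times $|b|$ in absolute value. The second has bounded fourth moment, by (5) given $w$. The third tends to zero in $L^2$ uniformly in $v$, and for each $n$ is dominated by $\|L\||\Delta|\in L^2$. So the squares of all three are uniformly integrable.

*(R2).* Write $LY=W+r$ with $W=LX'w$. Then $E|W|^2=O(p)$ and $E|r|^2=O(1+p\eta^2)=o(p)$. For $\|A\|\le1$,

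$$E\big|(LY)'A(LY)-W'AW\big|\le2\|W\|_2\|r\|_2+\|r\|_2^2=o(p).$$

Given $w$, the coordinates of $X'w$ are independent and centered, with variance $\sigma_*$ and fourth moments at most $\kappa\sigma_*^2$. So $W'AW$ has the nonrandom conditional mean $\sigma_*\operatorname{tr}(L'AL)$. By (5), its conditional variance is at most $\kappa\sigma_*^2\|L'AL\|_{HS}^2=O(p)$. Thus $(LY)'A(LY)$ is within $o(p)$ in $L^1$ of a constant, and hence of its own mean, uniformly in $A$.

Replacing $L$ by $L\Psi^{1/2}$ proves the first assertion. For the second, $b$ and $X'w$ are uncorrelated, so $\|v'Y\|_2\ge\sqrt{\sigma_*}-\eta$ for unit $v$. Hence $E[FF']\succeq(\sigma_*/2)\Psi$ for large $n$. The matrix $L\,E[FF']^{-1/2}\Psi^{1/2}$ therefore has bounded norm and may also replace $L$. □

## B Proof of Theorem 3

### B.1 The Leave-one-out Identity

Let $Q=(zI+B)^{-1}$. For an arbitrary target $y\in\mathbb R^T$, define the ridge coefficients and residuals by

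$$\beta=Q\,\frac1T\sum_tF_ty_t,\qquad e_t=y_t-\beta'F_t.$$

The target $y_t=1$ gives $\beta=\hat\lambda$. Define $B_-$, $Q_-$ and $\beta_-$ in the same way, omitting $t=1$ from the sums but keeping the divisor $T$. Put $u=y_1-\beta_-'F_1$.

The normal equations are

$$z\beta=\frac1T\sum_tF_te_t.\tag{8}$$

Substituting for $e_t$, $t\ge2$, turns (8) into the first identity below. Multiplying that identity by $F_1'$ gives the second:

$$\beta-\beta_-=\frac1TQ_-F_1e_1,\qquad e_1=\theta u,\qquad\text{where }\ \theta=\frac1{1+F_1'Q_-F_1/T}\in(0,1].\tag{9}$$

Let $\mathbf F$ be the $T\times p$ matrix with rows $F_t'$, and let $K=\mathbf F\mathbf F'/T$. The residual vector is

$$e=(I-\mathbf FQ\mathbf F'/T)\,y=z(zI+K)^{-1}y.\tag{10}$$

For $y=(1,0,\dots,0)'$ we have $u=1$, so $\theta$ is the first diagonal entry of the matrix in (10). By exchangeability of the observations,

$$\bar\theta:=E[\theta]=1-T^{-1}E[\operatorname{tr}(QB)].\tag{11}$$

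**Lemma 1** *We have $E|\theta-\bar\theta|\to0$ and $\operatorname{Var}(T^{-1}\operatorname{tr}(QB))\to0$.*

**Proof.** The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states the following. If $W$ and $W_t$ are square-integrable functions of independent variables, and $W_t$ does not depend on the $t$-th variable, then $\operatorname{Var}W\le\sum_tE[(W-W_t)^2]$.

Deleting one observation changes $Q$ or $Q_-$ by a matrix of rank at most one and norm at most $1/z$. Hence $T^{-1}\operatorname{tr}(\Omega Q_-)$ and $T^{-1}\operatorname{tr}(QB)=T^{-1}(p-z\operatorname{tr}Q)$ both have variance $O(1/T)$.

By (R2), applied conditionally on $Q_-$, we have $E|F_1'Q_-F_1-\operatorname{tr}(\Omega Q_-)|=o(T)$. So $F_1'Q_-F_1/T$ is within $o(1)$ of a constant in $L^1$. The same holds for $\theta$, because $1/(1+x)$ is Lipschitz on $[0,\infty)$. □

**Lemma 2** *Uniformly over the target $y_t=1$ and the targets $y_t=F_{j,t}$, $j\le p$,*

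$$\|e_1-\bar\theta u\|_2\to0,\qquad E|\beta-\beta_-|\to0,\tag{12}$$

*and, in Euclidean norm,*

$$E[\beta]=\bar\theta\,(zI+\bar\theta\Omega)^{-1}E[F_1y_1]+o(1).\tag{13}$$

**Proof.** For $y_t=1$, comparing the ridge objective with its value at zero shows that $|\beta|$ and $|\beta_-|$ are at most $z^{-1/2}$. For $y_t=F_{j,t}$, the vector $\beta_-$ is column $j$ of $Q_-B_-$, so $|\beta_-|\le1$.

In both cases $u=a+v'F_1$, where $a\in\{0,1\}$ and $v$ is bounded and independent of $F_1$. By (R1), the variables $u^2$ are uniformly integrable. For any $k>0$,

$$E[(\theta-\bar\theta)^2u^2]\le k^2E|\theta-\bar\theta|+E[u^2\mathbf 1_{|u|>k}].$$

Letting $n\to\infty$ and then $k\to\infty$ proves the first limit in (12). For the second, (9) gives $E|\beta-\beta_-|\le\|F_1\|_2\|u\|_2/(zT)=O(\sqrt p/T)$.

For any scalar random variable $W$, Cauchy–Schwarz in each direction gives $|E[F_1W]|\le\|\Omega\|^{1/2}\|W\|_2$. Take expectations in (8), and use exchangeability, (12), and the independence of $\beta_-$ and $F_1$:

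$$zE[\beta]=E[F_1e_1]=\bar\theta E[F_1u]+o(1)=\bar\theta\big(E[F_1y_1]-\Omega E[\beta]\big)+o(1).$$

Since $\|(zI+\bar\theta\Omega)^{-1}\|\le1/z$, this proves (13). □

### B.2 Shrinkage and Expected Return

For the target $y_t=F_{j,t}$, the vector $\beta$ is column $j$ of $QB$, and $E[F_1y_1]$ is column $j$ of $\Omega$. Take coordinate $j$ of (13), sum over $j$, and divide by $T$. By (11),

$$1-\bar\theta=\frac1T\operatorname{tr}\big(\bar\theta\,(zI+\bar\theta\Omega)^{-1}\Omega\big)+o(1).$$

Every limit point $\theta_*\in[0,1]$ of $\bar\theta$ therefore satisfies

$$1-\theta_*=c\int\frac{\theta_*x}{z+\theta_*x}\,dH(x).$$

Thus $\theta_*>0$, and $z/\theta_*$ solves (3). By uniqueness, $\bar\theta\to z/Z$. With (11) and Lemma 1, this proves (a).

For the target $y_t=1$, (13) now reads $E[\hat\lambda]=\lambda(Z)+o(1)$. Since $E[\hat R_{T+1}]=\mu'E[\hat\lambda]$, this proves (b).

### B.3 Risk

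Keep the target $y_t=1$, and let $\ell(\lambda)=1-2\mu'\lambda+\lambda'\Omega\lambda$. Then $E[\hat M_{T+1}^2]=E[\ell(\beta)]$ and $E[u^2]=E[\ell(\beta_-)]$. The function $\ell$ has a bounded Lipschitz constant on the ball of radius $z^{-1/2}$. So (12) and (b) give

$$E[u]=1-\mathcal E(Z)+o(1),\qquad E[u^2]=E[\hat M_{T+1}^2]+o(1).$$

Define

$$f(z)=\frac1TE\big[\mathbf 1'(zI+K)^{-1}\mathbf 1\big],\qquad g(z)=\frac{1-\mathcal E(Z(z))}{Z(z)}.$$

By (10) and exchangeability, $f=E[e_1]/z$ and $-df/dz=E[e_1^2]/z^2$ exactly. Using (12) and $\bar\theta\to z/Z$, we obtain for every $z>0$

$$f(z)=g(z)+o(1),\qquad -\frac{df}{dz}=\frac{E[\hat M_{T+1}^2]}{Z^2}+o(1).\tag{14}$$

We may differentiate the first relation. The second derivative of $f$ lies in $[0,2/z^3]$. That of $g$ is bounded on compact subsets of $(0,\infty)$, because $Z(\cdot)$ is a fixed smooth function and $|d^k\mathcal E/dz^k|\le k!\,|\mu|^2z^{-k-1}$. So Taylor's formula gives, for $0<h\le1$,

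$$\Big|\frac{d(f-g)}{dz}(z)\Big|\le\frac{|(f-g)(z+h)|+|(f-g)(z)|}{h}+Ch,$$

with $C$ independent of $n$ and $h$. Let $n\to\infty$ and then $h\to0$. By (2) and the chain rule,

$$-\frac{df}{dz}=-\frac{dg}{dz}+o(1)=\frac{dZ}{dz}\,\frac{\mathcal R(Z)}{Z^2}+o(1).$$

Comparing with (14) proves (c). □

## C Proof of Proposition 4

Use the notation of Appendix B with $y_t=1$, now showing the dependence on $z$. Let $J(z)\in[0,1]$ be the minimum value in (1), for $z\ge0$. We must evaluate $E[J(0)]$.

*Step 1: small penalties.* For $z>0$, (8) gives $J(z)=T^{-1}\sum_te_t(e_t+\beta'F_t)=T^{-1}\sum_te_t$. By (14),

$$E[J(z)]=\frac zZ\Big(1-\frac{|\mu|^2}{1+Z}\Big)+o(1).$$

Here $H=\delta_1$ and $c\le1$, so (3) gives $z/Z=1-c/(1+Z)\ge Z/(1+Z)$. As $z\downarrow0$, it follows that $Z\to0$ and $z/Z\to1-c$. Hence

$$\lim_{z\downarrow0}\ \limsup_n\big|E[J(z)]-(1-c)(1-|\mu|^2)\big|=0.\tag{15}$$

Since $0\le J(0)\le J(z)$, this settles the case $c=1$.

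Now let $c<1$. At fixed $n$, as $z\downarrow0$, the vectors $\beta(z)$ and $\beta_-(z)$ converge to the minimum-norm least squares solutions $\beta(0)$ and $\beta_-(0)$. Evaluating the objective at $\beta(0)$ gives

$$0\le J(z)-J(0)\le\min\{1,\ z|\beta(0)|^2\}.$$

By (15), it suffices to show that $|\beta(0)|$ is bounded in probability.

*Step 2: the held-out residual is bounded in probability.* As $z\downarrow0$, $\theta(z)$ decreases to a limit $\theta(0)$, and (9) gives $e_1(0)=\theta(0)u(0)$. Since $\operatorname{tr}(QB)\le p$, (11) gives $E[\theta(0)]\ge1-p/T$. Therefore, for each $z>0$,

$$E|\theta(0)-(1-c)|\le\big(\bar\theta(z)-1+p/T\big)+E|\theta(z)-(1-c)|\ \longrightarrow\ 2\,(z/Z-1+c).$$

The limit vanishes as $z\downarrow0$, so $\theta(0)\to1-c>0$ in probability. Also $E[e_1(0)^2]=E[J(0)]\le1$. Hence $u(0)=1-\beta_-(0)'F_1$ is bounded in probability.

*Step 3: so are the coefficients.* By (R1), there is a $k$ such that $E[(v'F)^2\mathbf 1_{|v'F|>k}]\le1/4$ for all unit vectors $v$. Since $\Omega=I$,

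$$1=E[(v'F)^2]\le\tfrac14+k^2\Pr(|v'F|>\tfrac12)+\tfrac14.$$

Thus $\Pr(|v'F|>1/2)\ge1/(2k^2)$. Because $\beta_-(0)$ is independent of $F_1$, for every $r>0$,

$$\Pr(|\beta_-(0)|>r)\le2k^2\Pr(|\beta_-(0)'F_1|>r/2).$$

By Step 2, $|\beta_-(0)|$ is bounded in probability. This vector is the minimum-norm solution for $T-1$ observations. The same argument with $T+1$ in place of $T$ gives the claim for $\beta(0)$. □

## D Proof of Theorem 5

By Proposition 1, $F_t(q)$ is regular, so Theorem 3 applies with $p=P_1$. Part i is Theorem 3(b). Since $\hat R^2=\hat M^2-1+2\hat R$,

$$E[\hat R_{T+1}^2]=(1+G)\mathcal R-1+2\mathcal E+o(1)=\mathcal V+G\mathcal R+o(1),$$

which is part ii. Part iii follows from parts i and ii and the identity $\mathcal R=(\mathcal V-\mathcal E^2)+(1-\mathcal E)^2$.

For part iv, let $\Pi$ be the orthogonal projection onto the column space of the $T_{OOS}\times P$ matrix of test returns. Let $\mathbf M$ be the vector of test values of $\hat M_t$. By definition, $\mathcal D^{HJ}_{OOS}=|\Pi\mathbf M|^2/T_{OOS}$. The vector $\mathbf 1-\mathbf M$ lies in the column space, so $(I-\Pi)\mathbf M=(I-\Pi)\mathbf 1$. By Pythagoras,

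$$\mathcal D^{HJ}_{OOS}=E_{OOS}[\hat M^2]-\min_{\lambda\in\mathbb R^P}E_{OOS}[(1-\lambda'F)^2].$$

The first term has expectation $(1+G)\mathcal R+o(1)$, by Theorem 3(c).

For the second, take the first $p=\min(P,T_{OOS})$ coordinates of $E[F_tF_t']^{-1/2}F_t$. They are regular by Proposition 1 and have second moment matrix $I$. Apply Proposition 4 to them, with sample size $T_{OOS}$.

- If $c_{OOS}<1$, then $p=P$ for large $n$, and the change of basis leaves the minimum unchanged. The transformed mean has squared norm $\mathcal E(0;1)$. So the expected minimum is $(1-c_{OOS})(1-\mathcal E(0;1))+o(1)$.
- If $c_{OOS}\ge1$, then $p/T_{OOS}\to1$, and the expected minimum over these $p$ coordinates tends to zero. The minimum over all $P$ coordinates is nonnegative and no larger.

This proves part iv. □

## E Proof of Proposition 2

The left side of (3) increases in $z$ and $c$ and decreases in $Z$, so $Z$ increases in both. Multiplying (3) by $Z$ gives

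$$Z=z+c\int\frac{xZ}{x+Z}\,dH(x),$$

and the bounds on $Z$ follow.

Differentiating this equation gives $G=\rho\,(1+G)$, where $\rho=c\int x^2(x+Z)^{-2}dH>0$. By (4), $0<1+G\le Z/z$. Hence $0<G\le\rho Z/z\le cz^{-2}\int x^2dH$. Moreover $\rho<1$ and $G=\rho/(1-\rho)$, which decreases in $z$ because $\rho$ does.

Let $Z_0=\lim_{z\downarrow0}Z$. If $Z_0>0$, then (3) gives $c\int x/(x+Z_0)\,dH=1$, which forces $cH((0,\infty))>1$. If $Z_0=0$, then (3) gives $cH((0,\infty))\le1$. □

Finally, when $H=\delta_1$, (3) gives $1+Z>c$, so $\rho=c/(1+Z)^2<1/c$. For $c>1$ this yields $G<1/(c-1)$, as claimed in Section 4.1.
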